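# Depth-Sensitive Bounds for Single Source Shortest Paths with a Single-Objective Fitness Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The single source shortest path (SSSP) problem is a standard test case in the runtime analysis of evolutionary algorithms. Baswana, Biswas, Doerr, Friedrich, Kurur and Neumann [FOGA 2009] proved that the (1+1) EA with a single-objective fitness function solves it in expected time $O(n^3\log(nw_{\max}))$ for positive integer weights. We improve this to
$$O\big(n^2\,\ell\,\log(en/\ell)\,\log(nw_{\max})\big)$$
for all graphs with a shortest path tree of depth at most $\ell<n$. The new bound is never asymptotically worse, and it is better by almost a factor of $n$ when $\ell$ is polylogarithmic. We also show that it is tight up to a constant factor on directed graphs whenever $n^{\varepsilon}\le \ell\le n^{1/4}$ for a fixed $\varepsilon>0$ and $n^8\le w_{\max}\le 2^{\ell^{1/101}}$. In this range both logarithmic factors are necessary.

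**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

The speed of an evolutionary algorithm (EA) depends on how much its fitness function reveals. The SSSP problem is well suited to studying this dependence, because Scharnow, Tinnefeld and Wegener [7] proposed two fitness functions for it. The multi-objective one reports the length of every path separately. The single-objective one reports only their sum.

The multi-objective (1+1) EA is well understood. Let $n$ be the number of vertices and $\ell$ the smallest depth, counted in edges, of a shortest path tree. Doerr, Happ and Klein [3] showed that the optimization time is $O(n^2\max\{\ell,\log n\})$ with high probability, and that this is tight.

For the single-objective function, Baswana et al. [1] proved an upper bound of $O(n^3\log(nw_{\max}))$, where $w_{\max}$ is the largest weight. They also gave a graph with $\ell=n-1$ that requires time $\Omega(n^3)$. Doerr, Johannsen and Winzen [5] obtained the explicit bound $6n^3(1+2\ln n+\ln w_{\max})$. Doerr and Johannsen [4] saved a factor of $n^2/|E|$ by changing the representation and the mutation operator. None of these upper bounds profits from a small depth.

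The obstacle is that a step with several mutations can use a gain at one vertex to pay for a loss at another. Correct paths near the source can thus be destroyed, and the tree cannot be analyzed layer by layer.

We show that the damage is limited. For the unchanged algorithm of [1], the expected optimization time is
$$O\big(n^2\ell\log(en/\ell)\log(nw_{\max})\big)$$
(Theorem 6). Since $\ell\ln(en/\ell)\le n$, this implies the bound of [1], and it is asymptotically smaller whenever $\ell=o(n)$. For polylogarithmic depth and polynomial weights, the guarantee drops from $O(n^3\log n)$ to $n^2\operatorname{polylog}n$. The proof also shows that the EA competes quickly with every shallow spanning tree, optimal or not (Corollary 5).

We complement this with directed graphs of depth at most $\ell$ on which the randomly initialized EA needs $\Omega(n^2\ell\log n\log w_{\max})$ steps (Theorem 7). They exist for $n^\varepsilon\le\ell\le n^{1/4}$ and $n^8\le w_{\max}\le 2^{\ell^{1/101}}$, so the worst case is determined throughout this range. For polynomial weights in the range it is $\Theta(n^2\ell\log^2n)$, against $O(n^2\ell)$ for the multi-objective EA.

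We take the notions of delay and gap from [1]. The passage from drift to runtime is the multiplicative drift argument of [5], with tail bounds as in Doerr and Goldberg [2]. Lemma 1 is a tree version of the Hardy–Littlewood maximal inequality [6], and Lemma 2 is the familiar argument for combining two policies in dynamic programming. The new step in the upper bound combines these two tools to charge the damage done by multiple mutations to the progress in fitness.

Section 2 describes the algorithm. Sections 3 and 4 prove the upper and the lower bound, and Section 5 states what remains open.

## 2. ALGORITHM

Let $G=(V,E)$ be a directed graph on $n\ge2$ vertices with positive integer weights $w$. An undirected edge is treated as two opposite edges. Every vertex $v$ is reachable from the source $s$, at distance $\delta(v)$. Put $N=n-1$.

An individual $\mathbf u$ gives each $v\ne s$ a pointer $\mathbf u(v)\neq v$. The vertex $v$ is *connected* if the pairs $(\mathbf u(y),y)$ that are edges of $G$ contain a path from $s$ to $v$. Its *cost* $f_{\mathbf u}(v)$ is then the weight of this path. Otherwise its cost is the penalty $nw_{\max}$, which exceeds the weight of every path. The connected vertices form a tree. If all vertices are connected, $\mathbf u$ is *feasible*, and we identify it with this tree.

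The *fitness* is $f(\mathbf u)=\sum_vf_{\mathbf u}(v)$. The *delay* of $v$ is $f_{\mathbf u}(v)-\delta(v)$, and the *gap* $g(\mathbf u)$ is the sum of the delays.

The (1+1) EA starts with a uniformly random individual. In each step it draws $S$ from the Poisson distribution with mean 1 and performs $S+1$ independent mutations in sequence. A mutation picks one of the $N^2$ pairs $(x,y)$ with $y\ne s$ and $x\ne y$ uniformly, and sets the pointer of $y$ to $x$. The offspring is accepted unless its fitness is larger. We write $\mathbf u_t$ for the individual after $t$ steps. The optimization time is the first $t$ with $g(\mathbf u_t)=0$.

A step *proposes* every pair that it draws. It *offers* a pair if that pair is its only mutation. A given pair is offered with probability $1/(eN^2)$ and proposed with probability at most $2/N^2$. We use two simple facts.

- **(O1)** An accepted offer increases no cost, since all costs affected by one pointer change move in the same direction.
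- **(O2)** If $f_{\mathbf u}(x)+w(x,y)\le f_{\mathbf u}(y)$, then $x$ is connected by a path avoiding $y$. An offer of the edge $(x,y)$ is then accepted and gives $y$ the cost $f_{\mathbf u}(x)+w(x,y)$. A feasible individual accepts no other offers.

## 3. UPPER BOUND

We weight the cost of each vertex roughly by the size of its subtree in a target tree. Offers reduce this weighted sum quickly. Steps with several mutations may increase it, but we show that the expected increase is at most a moderate multiple of the expected fitness gain. Adding this multiple of the fitness yields a potential with multiplicative drift.

Fix an individual $\mathbf u$ and numbers $\alpha_v\ge0$ for $v\ne s$. A *piece with top* $y\ne s$ is a set of vertices of the tree of $\mathbf u$ that induces a connected subgraph with highest vertex $y$. Let $\alpha^*(y)$ be the largest average of $\alpha$ over a piece with top $y$, and let $\alpha^*(y)=0$ if $y$ is not connected. Put $\bar\alpha=\frac1N\sum_{y\ne s}\alpha^*(y)$.

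**Lemma 1.** *Let $1\le h\le N$. If $\alpha_v\le cN$ for all $v$ and $\sum_v\alpha_v\le cNh$, then $\bar\alpha\le ch\ln(en/h)$.*

*Proof.* Fix $x>0$ and scan the vertices with $\alpha^*(y)>x$ by increasing depth. For each one not yet covered, select a maximizing piece. The selected pieces are disjoint: if a piece with top $y'$ met an earlier piece with top $y$ in $v$, then $y'$ would lie on the path from $y$ to $v$ and would already be covered.

Each selected piece has average above $x$, so at most $cNh/x$ vertices are covered. Hence
$$\bar\alpha\le\int_0^{cN}\min\{1,ch/x\}\,dx=ch\,(1+\ln(N/h)).\qquad\square$$

**Lemma 2.** *Let $\mathbf u'$ be an individual. Let $\mathbf u''$ agree with $\mathbf u'$ at the vertices with $f_{\mathbf u'}(v)<f_{\mathbf u}(v)$ and with $\mathbf u$ elsewhere. Then $f_{\mathbf u''}(v)\le\mu(v):=\min\{f_{\mathbf u}(v),f_{\mathbf u'}(v)\}$ for all $v$.*

*Proof.* This is clear if $v=s$ or if $\mu(v)$ is the penalty. Otherwise $x=\mathbf u''(v)$ satisfies $\mu(x)+w(x,v)\le\mu(v)$, and the claim follows by induction on $\mu(v)$. □

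Let $\mathrm{gain}(v)$ and $\mathrm{loss}(v)$ be the nonnegative amounts by which the cost of $v$ falls and rises in one step from $\mathbf u$, including selection. Let $\rho$ be the expected decrease of the fitness in this step.

**Lemma 3.** $\mathbb E\big[\sum_v\alpha_v\,\mathrm{loss}(v)\big]\le3e\,\bar\alpha\,\rho$.

*Proof.* Let the mutations be $(x_1,y_1),\dots,(x_k,y_k)$. For $J\subseteq[k]$, let $\mathbf u_J$ result from applying only those with index in $J$, in their original order. Put $\Delta_J=\max\{0,f(\mathbf u)-f(\mathbf u_J)\}$. We claim that
$$\sum_v\alpha_v\,\mathrm{loss}(v)\le\sum_{i=1}^k\alpha^*(y_i)\sum_{J\subseteq[k]\setminus\{i\}}\Delta_J.\tag{1}$$
We may assume that the step is accepted and that some loss is positive.

A vertex with positive loss is connected in $\mathbf u$, and its path contains some $y_i$. Group the vertices whose paths contain a mutated vertex by the last such vertex $y$. Each group $P_y$ is a piece with top $y$, and its internal pointers are unchanged.

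If $y$ stays connected, the loss is constant on $P_y$. Otherwise it equals $nw_{\max}-f_{\mathbf u}(v)$, which decreases along paths. In both cases, every nonempty set $\{v\in P_y:\mathrm{loss}(v)>x\}$ is a piece with top $y$. Integrating over $x\geq0$ gives
$$\sum_{v\in P_y}\alpha_v\,\mathrm{loss}(v)\le\alpha^*(y)\sum_{v\in P_y}\mathrm{loss}(v),$$
and both sides vanish unless $\mathrm{loss}(y)>0$.

So the left side of (1) is at most $\alpha^*(y_i)\sum_v\mathrm{loss}(v)$ for some $i$ with $\mathrm{loss}(y_i)>0$. The set $J=\{j:\mathrm{gain}(y_j)>0\}$ does not contain $i$. Acceptance and Lemma 2 give $\sum_v\mathrm{loss}(v)\le\sum_v\mathrm{gain}(v)\le\Delta_J$. This proves (1).

Let $p_j=1/(e(j-1)!)$ be the probability of $j$ mutations, and let $\rho_j$ be the expected fitness decrease given $j$ mutations. Then $\rho=\sum_jp_j\rho_j$. For fixed $k$ and fixed $J\not\ni i$, the variables $\alpha^*(y_i)$ and $\Delta_J$ are independent, with means $\bar\alpha$ and $\rho_{|J|}$. The right side of (1) therefore has expectation
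$$\bar\alpha\sum_{j\ge1}\rho_j\sum_{k>j}p_k\,k\binom{k-1}{j}=\bar\alpha\sum_{j\ge1}\rho_j\frac{j+2}{j!}\le3e\,\bar\alpha\sum_{j\ge1}p_j\rho_j.\qquad\square$$

Now let $T$ be any feasible individual of depth at most $h\le N$, and put $A=10h\ln(en/h)$. Define $\alpha_v$ for $v\neq s$ from the leaves of $T$ upwards by
$$\alpha_v-\sum_{y\text{ child of }v\text{ in }T}\alpha_y=1+\frac{\alpha_v}{A}.\tag{2}$$
Let $T_v$ be the subtree of $v$ in $T$. Unfolding (2) gives
$$0<\alpha_v\le(1-1/A)^{-h}|T_v|\le\tfrac{10}9|T_v|.$$
Since $\sum_{v\ne s}|T_v|\le Nh$, Lemma 1 shows that $\bar\alpha\le A/9$ for every individual. Our potential is
$$\Psi(\mathbf u)=\sum_{v\ne s}(A+\alpha_v)\big(f_{\mathbf u}(v)-f_T(v)\big).$$

**Lemma 4.** $\mathbb E[\Psi(\mathbf u_{t+1})\mid\mathbf u_t=\mathbf u]\le\big(1-\frac1{eAN^2}\big)\Psi(\mathbf u)$.

*Proof.* Put $d(v)=f_{\mathbf u}(v)-f_T(v)$, and let $v^-$ be the parent of $v$ in $T$. If $d(v)>d(v^-)$, then by (O2) an offer of $(v^-,v)$ lowers the cost of $v$ by $d(v)-d(v^-)$. Thus $\mathbb E[\mathrm{gain}(v)]\ge(d(v)-d(v^-))/(eN^2)$ in all cases. By Lemma 3, the expected change of $\Psi$ is at most
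$$-A\rho+3e\bar\alpha\rho-\frac1{eN^2}\sum_{v\ne s}\alpha_v\big(d(v)-d(v^-)\big).$$
We have $3e\bar\alpha\le A$. By (2) and $d(s)=0$, the last sum equals $\Psi(\mathbf u)/A$. □

**Corollary 5.** *For every feasible $T$ of depth at most $h\le N$ and every initial individual $\mathbf u_0$,*
$$\mathbb E[g(\mathbf u_t)]\le\frac{10}9\,g(T)+n\,g(\mathbf u_0)\exp\Big(-\frac t{28n^2h\ln(en/h)}\Big).$$

*Proof.* Let $\Gamma(\mathbf u)=\sum_{v\ne s}(A+\alpha_v)(f_{\mathbf u}(v)-\delta(v))$. Then $\Psi(\mathbf u)=\Gamma(\mathbf u)-\Gamma(T)$ and $Ag(\mathbf u)\le\Gamma(\mathbf u)\le nAg(\mathbf u)$. Iterating Lemma 4 gives
$$\mathbb E[\Gamma(\mathbf u_t)]\le\Gamma(T)+e^{-t/(eAN^2)}\,\Gamma(\mathbf u_0).$$
The delays of $T$ do not decrease along its paths, so $\sum_v|T_v|(f_T(v)-\delta(v))\le hg(T)$. Hence $\Gamma(T)\le(A+\frac{10}9h)g(T)\le\frac{10}9Ag(T)$. Dividing by $A$ proves the claim. □

**Theorem 6.** *Suppose that $G$ has a shortest path tree of depth at most $\ell<n$, and let $B=28n^2\ell\ln(en/\ell)$. From any initial individual, the optimization time $\tau$ satisfies $\Pr[\tau>t]\le n^3w_{\max}e^{-t/B}$ for all integers $t\geq0$, and*
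$$\mathbb E[\tau]\le1+B\,(1+3\ln n+\ln w_{\max}).$$

*Proof.* Apply Corollary 5 to this tree. We have $g(T)=0$ and $g(\mathbf u_0)\le n^2w_{\max}$. The gap is an integer, so Markov's inequality gives the tail bound. Summing $\min\{1,n^3w_{\max}e^{-t/B}\}$ over $t$ bounds the expectation. □

## 4. LOWER BOUND

We now show that Theorem 6 is tight in a polynomial range of depths.

**Theorem 7.** *Fix $0<\varepsilon<1/4$. Let $n$ be sufficiently large, and let $\ell$ and $W$ be integers with $n^\varepsilon\le\ell\le n^{1/4}$ and $n^8\le W\le2^{\ell^{1/101}}$. There is a directed graph on $n$ vertices, with $w_{\max}=W$ and a shortest path tree of depth at most $\ell$, on which the randomly initialized (1+1) EA needs $\Omega(n^2\ell\log n\log W)$ steps with probability $1-o(1)$. The implied constant depends only on $\varepsilon$.*

The graph contains a path, the *tail*, that takes $\Theta(n^2\ell)$ steps to assemble. Before it is finished, a *clock* releases many small fitness gains. Steps with two mutations use these gains to raise the cost of the start of the tail, until the EA dismantles the tail.

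The rise consists of jumps of $\Theta(\log n)$ different sizes, each size contributing about equally in expectation. One dismantling therefore uses up only an $O(1/\log n)$ fraction of the gap, and $\Theta(\log n\log W)$ repetitions are possible.

### 4.1 The graph

Let $M=4^I$ be the largest power of four not exceeding $\ell^{1/100}$. Thus $I=\Theta(\log n)$, and $M$ outgrows every power of $\log n$. Put
$$L=\lfloor\ell/5\rfloor,\qquad K=\lfloor\tfrac12\log_2W\rfloor\le M,\qquad H=KM,\qquad\eta=nM^{10}.$$
Define levels by $\lambda_0=0$ and $\lambda_{h+1}=\lambda_h+\eta2^{\lfloor h/M\rfloor}$. Let
$$\sigma=\lceil8000M/I\rceil,\qquad R=\lfloor H/(2\sigma)\rfloor=\Theta(KI).$$
For $0\le r\le R$ put $h_r=H-r\sigma$ and $D_r=\lambda_{h_r}$. Edges have weight 1 unless stated otherwise.

The graph consists of $s$, a *hub* $z$, the ramps, fuses and groups defined below, and a set $X$ of all remaining vertices. The only edge into a vertex of $X$ comes from $s$.

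**Ramps.** For $1\le h\le H$, *ramp* $h$ is a path consisting of block 1, trap 1, ..., block $I$, trap $I$, in this order. Block $i$ has $L2^{I-i}$ vertices, and each trap has $M^6$. Ramp 0 consists of block $I$ and trap $I$ only. An edge of weight $\lambda_h+1$ leads from $s$ to the first vertex of ramp $h$. Its last vertex is called $b_h$.

Every ramp vertex $v$ has an edge from $z$. It also has an *$X$-edge* of weight $c(v)-1$ from every vertex of $X$. For the $p$-th vertex $v$ of ramp $h$,
$$c(v)=\begin{cases}\lambda_{h+2^i}+2n+2p&\text{if $v$ is in block }i,\\ \lambda_{h+2^i}+2n&\text{if $v$ is in trap }i.\end{cases}$$

**Fuses.** A *fuse* with *input* $v_0$ and *anchor* $a$ is a path $v_1,\dots,v_k$ in which the edges into $v_i$ are exactly $(v_{i-1},v_i)$ and $(a,v_i)$. We use the following fuses, where $1\le h\le H$.

| Fuse | Vertices | Input | Anchor |
|---|---|---|---|
| gate $h$ | $(H+1-h)M^3$ | $b_h$ | $o$ |
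| segment $h$ | $M^{20}$ | last vertex of segment $h-1$, or $b_0$ if $h=1$ | $a_h$ |
| tail | $2L$ | $o$ | $z$ |
| clock | $RL$ | $s$ | $z$ |

Here $a_h$ is the last vertex of gate $h$, and $o$ is the last vertex of segment $H$.

**Hub.** The hub has an edge from the last tail vertex and an edge of weight $D_0$ from $s$. For $1\le r\le R$, it has an edge of weight $D_r-rL$ from clock vertex number $rL$.

**Groups.** There are $Q=\lceil n/(4q)\rceil$ groups of $q=LM^{10}$ vertices. Each has a *head*, and its other members are entered only from the head.

The heads are entered from $s$ and from certain clock vertices, the *exits*. For each *round* $r\in[R]$ there are *batches* $k=0,\dots,k_r$, where $k_r=\lceil h_r/M\rceil$. Each batch has
$$m=\lceil200M^{11}/(I2^I)\rceil$$
exits. The exits of round $r$ appear in batch order at intervals of $M^7$, and the last one is clock vertex $rL-M^7$. A round has at most $M^{12}$ exits, and there are $\beta\le M^{13}$ in total.

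Number the exits along the clock. Put $F_\beta=n$, and $F_{\nu-1}=F_\nu+8n2^{I+k}$ if exit $\nu$ is in batch $k$. Each head has an edge of weight $F_0$ from $s$. If exit $\nu$ is clock vertex $p$, it has an edge of weight $F_\nu-p$ to each head.

Over round $r$, the values $F_\nu$ fall by at most
$$16mn2^{I+k_r}\le4000\,\eta M2^{k_r}/I\le\sigma\eta2^{k_r-1}\le D_{r-1}-D_r.$$
Since $D_R>n$, it follows for $0\le r\le R$ that
$$F_\nu\le D_r\quad\text{whenever exits }1,\dots,\nu\text{ include all exits of the first }r\text{ rounds.}\tag{3}$$

Finally, add an edge $(z,s)$ of weight $W$, which serves only to fix the penalty. All other weights are at most $n^22^K$, so every feasible individual has fitness at most $n^4\sqrt W\le W$. In particular, feasibility is never lost.

The hub, ramps and fuses form the *core*. It has at most $C=\ell M^3=o(n)$ vertices, and hence $|X|\ge n/2$. Edges into the core other than $X$-edges are *inner edges*. There are $O(C)$ of them, and $|E|=O(nC)$.

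The path from $s$ through ramp 0, all segments and the tail to $z$ has weight below $4L$. Every other core vertex has a unit edge from $o$ or $z$. So core vertices have distance at most $4L$, and every shortest path from $s$ has at most $4L+2\le\ell$ edges.

The *link* of a fuse or ramp vertex is its edge from the preceding vertex. For the first vertex, this is the edge from the input or from $s$. A vertex using its link is *linked*. A fuse or ramp is *complete* if all its vertices are linked, and *blank* if none is. Its *front* is the length of its longest linked prefix.

### 4.2 Properties of a typical run

We measure time in *units* of $eN^2$ steps and consider the first $\ell M^2$ units. Put $\theta=\ln^2n$, and write $f(v)$ for the current cost of $v$. In a feasible individual all vertices of $X$ cost 1, so moving a pointer within $X$ is not counted as a change.

**Lemma 8.** *With probability $1-o(1)$ the following statements hold.*

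*(a) From any time on, any $k$ consecutive links of a fuse or ramp take between $k-\theta\sqrt k$ and $k+\theta\sqrt k$ units to be offered in order. Every edge other than $(z,s)$ is offered in every interval of $\theta$ units. Every ramp vertex is offered an $X$-edge in every interval of $n\theta$ steps.*

*(b) The individual is feasible from time $M^6$ on.*

*(c) From then on, an accepted step with several mutations that changes anything switches exactly one head, to an edge that is no more expensive at the current costs. Apart from this, it can only redirect ramp vertices to $X$.*

*(d) Until time $2M^6$, the fronts of the clock and the tail stay below $M^8$.*

*Proof.* (a) Consider a sum of $k$ independent geometric variables, each scaled to mean 1. By Bernstein's inequality [8, Theorem 2.8.1], it deviates from $k$ by more than $x$ with probability at most $2\exp(-\Omega(\min\{x^2/k,x\}))$. This and the probabilities of offers show that each of the polynomially many statements fails with probability $e^{-\Omega(\theta)}$.

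(b) There is a feasible individual of depth at most $M^5+3$. It attaches $z$ and the heads to $s$, attaches the ramps, tail and clock to $z$, and has complete gates and blank segments. Its gap is at most $W$. By Corollary 5, the expected gap at time $M^6$ is $O(W)$. An infeasible individual has gap at least $(n-1)W$, so Markov's inequality applies.

(c) For a feasible individual, let $E'$ consist of the inner edges and the $X$-edges into those vertices $v$ that do not point to $X$ and satisfy $c(v)\le f(v)$. Suppose that a step has several mutations and that a specified one lies in $E'$. The offspring can be feasible only if the last of the other mutations is an edge of $G$ or concerns the same vertex. This has probability $O(C/n)$. So an accepted step of this kind is at most $O(C/n)$ times as likely as an offer from $E'$.

Inner edges are proposed $O(C\ell M^2)$ times in expectation. Offers of $X$-edges in $E'$ are accepted, and between two of them at one vertex an inner edge into that vertex must be proposed. Hence the expected number of offers from $E'$ is $O(C\ell M^2)$. The expected number of accepted steps with several mutations, one of them in $E'$, is therefore $O(C^2\ell M^2/n)=o(1)$.

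There are $O(nM^3/\ell)$ edges into heads. The expected number of steps proposing two of them is $O(M^8/\ell)=o(1)$.

Any remaining accepted step with several mutations changes at most one head, and otherwise only introduces strictly more expensive $X$-edges. If all its new edges were strictly more expensive, induction along the new paths would show that no cost falls and some cost rises. This proves (c).

(d) As in [1, Section 4], we use that links ahead of the front are easily lost. Cut the fuse into windows of $M$ vertices. Fix a window, let $Y$ be its number of unlinked vertices, and stop when all earlier vertices of the fuse are linked.

Before this time, a linked vertex of the window either is not connected or descends from $z$ through at least two edges. In both cases it accepts an offer of its anchor edge. Let $\xi$ be the number of mutations in a step that propose a missing link of the window. Then $\mathbb E[2^\xi]=(1+Y/N^2)e^{Y/N^2}\le1+3Y/N^2$. So one step multiplies $2^{-Y}$ in expectation by at most
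$$1+\frac{3Y}{N^2}-\frac{M-Y}{2eN^2}.$$
This is at most 1 if $Y\le M/20$. Otherwise the expected increase of $2^{-Y}$ is at most $2^{-M/20}$. Initially $\mathbb E[2^{-Y}]=(\frac12+\frac1{2N})^M$. Thus, with probability $1-e^{-\Omega(M)}$, no window is fully linked when all earlier windows first are.

Passing a window then requires the proposal of a particular missing link. At most $4eM^6$ such proposals are expected by time $2M^6$. By Markov's inequality, fewer than $M^7$ windows are passed with probability $1-o(1)$. □

A step as in (c) that redirects a ramp vertex is a *hit*. By (O1), from time $M^6$ on costs rise only in hits.

*Burst* $\nu$ consists of the $\theta$ units after the front of the clock first reaches exit $\nu$. A *candidate* is a step of this burst that proposes both an edge from exit $\nu$ to a head and an $X$-edge.

At the start of each burst we name a *target* ramp, by a rule that may depend on the past. The target is ramp 0 in batch 0, and some ramp $h\ge1$ in the other batches. An *attempt of size* $2^i$ is one of the first $\lfloor N^2/4\rfloor$ steps of the burst with two properties:

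- It has exactly two mutations, namely an edge from exit $\nu$ to a head and an $X$-edge into block $i$ of the target.
- No earlier step of the burst is a candidate or proposes this head edge.

A burst contains at most one attempt.

**Lemma 9.** *For any rule naming the targets, the following statements hold with probability $1-o(1)$.*

*(a) Every burst has at most one candidate. It proposes only one $X$-edge, which enters a block, and no inner edge is proposed in the next $n\theta$ steps.*

*(b) Every completed batch 0 contains an attempt. In every other completed batch, the sizes of the attempts sum to at least $M$.*

*Proof.* (a) The expected number of candidates in a burst is at most $\pi=O(\theta QC/n)=O(\theta M^{-7})$. Two occur in some burst with probability at most $\beta\pi^2=o(1)$. The traps have at most $M^9$ vertices in total. So the other three requirements fail with probability at most
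$$\beta\pi\cdot O\big(C/n+M^9/\ell+\theta C/n\big)=o(1).$$

(b) Given the past, and provided the target has a block $i$, an attempt of size $2^i$ has probability at least
$$\Big\lfloor\frac{N^2}4\Big\rfloor\cdot Q\cdot\frac{2|X|L2^{I-i}}{eN^4}\cdot\Big(\frac12-\pi\Big)\ge\frac{2^{I-i}}{100M^{10}}.$$
Hence a batch 0 has no attempt with probability at most $e^{-2\sqrt M/I}$.

In any other batch, the sum of the sizes stochastically dominates a sum of $m$ independent variables in $[0,\sqrt M]$ whose total mean is $mI2^I/(100M^{10})\ge2M$. By the Chernoff bound, it is below $M$ with probability at most $e^{-\sqrt M/4}$. A union bound over the batches finishes the proof. □

### 4.3 One round

From now on we assume the conclusions of Lemmas 8 and 9 and argue deterministically. After time $M^6$, fuse pointers change only through offers, and unlinked fuse vertices point to their anchor. With (O2) this gives three rules.

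- **(F1)** A fuse vertex becomes linked only when all earlier ones are linked, since otherwise the preceding vertex costs more than the anchor. So if the last $k$ vertices are unlinked, the last one stays unlinked for at least $k-\theta\sqrt k$ units.
- **(F2)** While the input costs more than the anchor, no vertex becomes linked and all offered anchor edges are accepted. After $\theta$ such units the fuse is blank.
- **(F3)** A linked vertex stays linked while it costs no more than the anchor.

Round 1 starts at time $M^6+\theta$. The *main part* of round $r$ lasts until the front of the clock reaches $rL$. The round ends $2\theta$ units later, and the next one starts. We will maintain the following invariant.

> **(∗)** At the start of the round, the tail has never been complete, and no tail vertex beyond the first $M^8$ is linked.

It holds for round 1. Indeed, by Lemma 8(a,d) all vertices beyond the first $M^8$ accept their anchor edge during $[M^6,M^6+\theta]$, and by (F1) they keep it. The same applies to the clock. Now fix a round $r$ satisfying (∗).

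**Lemma 10.** *(a) The round lasts at most $1.1L$ units, and the tail stays incomplete. We have $f(z)\ge D_r$ throughout, and $f(z)\ge D_{r-1}$ in the main part.*

*(b) The first burst starts at least $L/2$ units after the start of the round and at most $2M^{19}$ units before its end. The start of each burst precedes the next burst, and the end of the main part, by at least $M^7/2$ units.*

*(c) All heads cost $F_{\nu-1}$ when burst $\nu$ starts, and every hit is a candidate.*

*Proof.* By (∗) and (F1), the tail stays incomplete for $1.9L$ units. Consider any time after $M^6$ at which it is incomplete, and let $p$ be the front of the clock. The last tail vertex and the clock vertices beyond $p$ descend from $z$. Hence $f(z)\ge D_{\lfloor p/L\rfloor}>n$.

So $p$ never decreases, and it grows with every offer of the next link. Once $p\ge M^8$, it grows by exactly one each time, by (F1). Lemma 8(a) now gives (a) and (b).

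Suppose that exactly $\nu$ exits have been reached, and regard $s$ as exit 0. Exit $\nu'\le\nu$ gives a head the cost $F_{\nu'}$. A later exit gives it a cost above $f(z)$. By (3), $f(z)\ge F_\nu$, and $f(z)\ge F_{\nu-1}$ during burst $\nu$. Heads never switch to a more expensive edge. Therefore all heads point to $s$ when round 1 starts, and afterwards each head switches only to exit $\nu$ during burst $\nu$. By Lemma 8(a) it does so. This gives (c). □

Ramp $h$ is *live* if $h\le h_r+2^I$. Since $\sigma>2^{I+1}$, all vertices $v$ of a live ramp satisfy $c(v)<D_{r-1}$. For every ramp $h$, live or not,
$$f(b_h)>\min\{\lambda_h,f(z)\}.\tag{4}$$

**Lemma 11.** *In the main part, a live ramp is complete after any $M^7/4$ units without a hit, and it stays complete until it is hit. In particular, all live ramps are complete at the start of each burst.*

*Proof.* After $\theta$ units, $f(v)\le c(v)$ holds on the whole ramp, so none of its vertices points to $z$. If a block vertex $v$ follows $v'$ on the ramp, then $c(v')+1<c(v)$. The link of the first vertex is also cheaper than its $X$-edges. So after another $\theta$ units, all block vertices are linked and remain so.

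From then on, the first unlinked vertex lies in a trap and joins the linked prefix within $\theta$ units. A vertex of this prefix accepts no offer of another edge. The total time is at most $(IM^6+2)\theta\le M^7/4$. □

A segment is *sealed* if it has been blank at some time since the first burst of the round began. By (F1) and Lemma 10(b), the last vertex of a sealed segment $h$ points to $a_h$ for the rest of the round. The path to $o$ then contains some $a_j$ with $j\ge h$. Gate $j$ must be complete, since otherwise $a_j$ would descend from $o$. Hence
$$\text{if segment $h$ is sealed, the path to $o$ contains $b_j$ and all of gate $j$, for some $j\ge h$.}\tag{5}$$

The run is in *position* $h$ if the following conditions hold:

- Ramp $h$ is live and complete.
- For all $j>h$, gate $j$ is blank and segment $j$ is complete.
- If $h\ge1$, then gate $h$ is complete and segment $h$ is sealed.

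At any time there is at most one such $h$. In batches $k\ge1$, we name ramp $h$ as the target if the run is in a position $h\ge1$, and ramp 1 otherwise.

**Lemma 12.** *The following statements hold in the main part.*

*(a) Position $h$ persists until ramp $h$ is hit.*

*(b) The run is in position 0 when the first burst starts.*

*(c) In position $h<h_r$, a hit on block $i$ of ramp $h$ leads to position $h+2^i$ within $2M^5$ units.*

*(d) If a burst of batch $k$ starts in position $h\le kM$ and has target $h$, then an attempt in this burst is accepted.*

*Proof.* (a) The path to $o$ runs through ramp $h$, through gate $h$ if $h\geq1$, and through all segments above $h$. So $f(o)<\lambda_h+n$. The gates above $h$ stay blank by (4) and (F2). Gate $h$ and the segments above $h$ stay complete by (F3), because their anchors are $o$ or children of $o$. Ramp $h$ stays complete by Lemma 11.

(b) There is no hit in the first $L/2$ units. Ramp 0 becomes complete within $M^7/4$ units. In the next $\theta M^{22}$ units the links of all segments are offered in order, which gives $f(o)<n$. By (4) and (F2), all gates are blank $\theta$ units later. The path to $o$ must then run through all segments, so the run is in position 0. Now apply (a).

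(c) Put $j=h+2^i$. Ramp $j$ is live and complete. We consider the next $2M^5$ units, which contain no further hit.

Right after the hit we have $f(o)<\lambda_j+3n<\lambda_{j+1}$, and this remains true. As in (a), the gates above $j$ stay blank and the segments above $j$ stay complete.

The hit vertex costs more than $\lambda_j+2n$, and it keeps its pointer for $n\theta$ steps by Lemma 9(a). During these steps all vertices of trap $i$ switch to $X$, by Lemma 8(a). They all have the same value $c(v)$ and reject their edges from $z$. So the argument for (F1) applies to the trap, and its last vertex points to $X$ for at least $M^6/2$ units. Entering the ramp behind the trap is more expensive still. Thus
$$f(b_h)\ge\lambda_j+2n$$
throughout the period considered.

Let $\mu<\lambda_j+n$ be the cost that $a_j$ has when gate $j$ is complete. As long as none of the gates $h+1,\dots,j-1$ is complete, the path to $o$ contains $b_h$ or all of gate $j$. This follows from (5) if $h\ge1$, and directly if $h=0$. Hence $f(o)>\mu$, so gate $j$ accepts every next link and loses none.

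Let $\gamma\le M^5$ be the length of gate $j$. The gates $h+1,\dots,j-1$ are blank at the hit, and by (F1) they need at least $\gamma+M^3-\theta M^{5/2}$ units to become complete. Gate $j$ needs at most $\gamma+\theta M^{5/2}$ units. So for $\theta$ units after its completion, gate $j$ is complete while gates $h+1,\dots,j-1$ are not.

During this interval the path to the input of segment $j$ contains $b_h$ or $o$. The input therefore costs more than the anchor $a_j$. By (F2), segment $j$ becomes blank and hence sealed. The run is now in position $j$.

(d) No hit precedes the attempt in its burst, so the run is still in position $h$. The head concerned still costs $F_{\nu-1}$. Its group gains
$$q(F_{\nu-1}-F_\nu)=8L\eta2^{I+k}.$$
Let the attempt have size $2^i$. Since $h+2^i\le(k+1)M$, the cost of the redirected vertex rises by at most $2^{i+k}\eta+3n\le2^{i+k+1}\eta$.

The tail is incomplete, so the subtree of this vertex lies within the rest of its ramp, the gates, the segments and the tail. The blocks contribute at most $2L2^{I-i}-L$ vertices, the tail $2L$, and everything else at most $L$. This is at most $4L2^{I-i}$ in total. The loss is therefore at most $8L\eta2^{I+k}$, and the step is accepted. □

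*Proof of Theorem 7.* Consider a round $r$ satisfying (∗). We first show that the run reaches a position of at least $h_r$ in the main part.

Suppose not. By Lemmas 9(a), 10 and 12(a–c), every burst then starts in some position, and these positions never decrease. Batch 0 contains an attempt, so the position after it is positive. Suppose that batch $k\ge1$ starts in a position above $(k-1)M$. While the position is at most $kM$, each attempt raises it by the size of the attempt, by Lemma 12(c,d). By Lemma 9(b), the position after the batch exceeds $kM$. After batch $k_r$ it exceeds $h_r$, a contradiction.

So some segment $h\ge h_r$ becomes sealed. By (4), (5) and Lemma 10(a), we have $f(o)>D_r$ for the rest of the round, whatever further hits occur. Within $\theta$ units after the main part, the hub has cost $D_r$. By (F2), the tail is blank at the end of the round. Hence (∗) holds for the next round.

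All $R$ rounds therefore take place, and they fit into the $\ell M^2$ units considered. Each lasts at least $L/2$ units, and $f(z)>n>\delta(z)$ throughout. With probability $1-o(1)$, the optimization time is thus at least
$$eN^2RL/2=\Omega(n^2\ell KI)=\Omega(n^2\ell\log n\log W).\qquad\square$$

## 5. CONCLUSION

The single-objective (1+1) EA adapts to the depth of the shortest path tree, although it can lose paths that it has already found. For directed graphs in the range of Theorem 7, its worst-case expected optimization time is $\Theta(n^2\ell\log n\log w_{\max})$.

We have not shown tightness outside this range or for undirected graphs. In particular, for $\ell=\Theta(n)$ our upper bound has the same order as that of [1].
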